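\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{float}
\floatstyle{ruled}
\newfloat{algorithm}{ht}{loa}
\floatname{algorithm}{Algorithm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\smax}{smax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}

\title{Tracking the Best Expert: Regret with Unknown\\ Change Points Matches the Oracle Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the tracking problem, a learner with $n$ experts competes against a comparator that changes its expert from time to time. If the change points are announced in advance, restarting multiplicative weights on each segment gives regret $\sum_j \sqrt{L_j \ln n/2}$, where $L_1, L_2, \dots$ are the segment lengths, and this is asymptotically tight. Without the announcement, known guarantees lose either a term that grows with the horizon or a constant factor. We prove that both losses can be avoided. A single efficient algorithm, given only $n$, has regret at most $\bigl(1 + O(\ln\ln n/\ln n)\bigr)\sum_j \sqrt{L_j \ln n/2}$ on every segmentation of every prefix of the game. The order of the error term is optimal, even if the horizon is known. The method also gives a small-loss bound with the leading constant of oracle tuning, and it extends to general full-information problems with bounded losses.
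\end{abstract}

\section{Introduction}\label{sec:intro}

Tracking the best expert is the basic model of online learning in a changing environment~\cite{LW94, HW98, Vovk99, CBL06}. In round $t$ the learner spreads a unit of weight $p_t$ over $n$ experts, an adversary reveals their losses $\ell_t \in [0,1]^n$, and the learner pays $\langle p_t, \ell_t\rangle$. Afterwards the $T$ rounds are divided into consecutive segments $\cI = (I_1, \dots, I_S)$, and the learner is compared with the best expert of each segment. We write $R(\cI)$ for the difference. A natural benchmark is an \emph{oracle} learner that is told $\cI$ before play begins. It can run the Multiplicative Weights Update algorithm (MWU) afresh on each segment, tuned to that segment's length, and obtain
\begin{equation}\label{eq:oracle}
    R(\cI) \le \sum_{j=1}^S \sqrt{\frac{|I_j| \ln n}{2}}.
\end{equation}
With long segments and many experts, the oracle cannot do better in the leading constant~\cite{CBFHHSW97}.

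The point of tracking, however, is that the change points are \emph{unknown}. The Fixed Share algorithm of Herbster and Warmuth~\cite{HW98}, tuned to $S$ and $T$, guarantees $\sqrt{\frac{ST}{2}\bigl(\ln n + \ln\frac{eT}{S}\bigr)}$ (see~\cite[Section~5.2]{CBL06}). The second logarithm pays for describing the change points. Because of it, for each fixed $n$ the ratio to~\eqref{eq:oracle} is unbounded, even when the segments have equal lengths. Pasteris, Hicks, Mavroudis, and Herbster~\cite{PHMH24} showed that a bounded ratio is possible on all segmentations at once. Their method cuts each segment into dyadic pieces and learns the best expert again on every piece, so it loses a constant factor that persists as $n \to \infty$.

When there is only one segment, the sole unknown is the time at which it ends. In that case Cai, Gupta, Jiang, Liaw, Mehta, Velegkas, and Wang~\cite{Cai26} recently matched~\eqref{eq:oracle} up to a factor $1 + O(\sqrt{\ln\ln n/\ln n})$. Their construction relies on knowing where the segment starts. With several segments the starts are hidden too, they are chosen in hindsight, and the lengths may lie on unboundedly many scales. To our knowledge, it has been open whether the constant in~\eqref{eq:oracle} can be attained without the oracle.

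\subsection{Our Contribution}

We answer this question affirmatively and find the order of the remaining overhead. Error terms below refer to $n \to \infty$ and are uniform in all other quantities. Section~\ref{sec:tracking} proves the main theorem.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm, given only $n$, such that for every loss sequence, every $T \ge 1$, and every segmentation $\cI = (I_1, \dots, I_S)$ of the first $T$ rounds,
\[
    R(\cI) \le \left(1 + O\left(\frac{\ln\ln n}{\ln n}\right)\right) \sum_{j=1}^S \sqrt{\frac{|I_j| \ln n}{2}}.
\]
In round $t$ it performs $O(n \ln^4 n \cdot \ln(2t))$ operations on real numbers and solves one monotone scalar equation.
\end{theorem}

Since $\sum_j \sqrt{|I_j|} \le \sqrt{ST}$, the theorem and the oracle's lower bound show that the minimax regret against $S$ segments is $(1+o(1))\sqrt{ST\ln n/2}$, as $T/S \to \infty$ and then $n \to \infty$. It is attained without knowing $S$ or $T$. The case $S = 1$ recovers the result of~\cite{Cai26} with a smaller error term. Our next result shows that hidden change points alone force an error term of this order.

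\begin{theorem}\label{thm:lower}
Fix $c \in (0, 1/2)$. For all sufficiently large $n$ and all $T \ge T_0(n,c)$, and for every algorithm, even one that knows $T$, there are a loss sequence and a segmentation $\cI$ of the $T$ rounds with
\[
    R(\cI) > \sum_{j} \sqrt{\frac{|I_j|\,(\ln n + c \ln\ln n)}{2}}.
\]
\end{theorem}

Thus the best possible factor in front of~\eqref{eq:oracle} is $1 + \Theta(\ln\ln n/\ln n)$. We do not determine the coefficient of $\ln\ln n/\ln n$; our proofs place it asymptotically between $1/4$ and $30$.

The aggregation method behind Theorem~\ref{thm:main} has two further consequences. The first replaces MWU by an arbitrary family of fixed-horizon learners and keeps their regret with coefficient one. The setting is specified in Section~\ref{sec:general}.

\begin{theorem}\label{thm:general}
Consider a full-information problem with convex losses in $[0,1]$. Suppose that for each $L$ some learner has regret at most $V(L)$ after $L$ rounds, where $V$ is non-decreasing and $0 \le V(L) \le \sqrt{dL}$ for some $d \ge 2$. Then one algorithm guarantees, for every $T$ and every segmentation $\cI$ of the first $T$ rounds,
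\[
    R(\cI) \le \sum_j V(|I_j|) + O\bigl(\sqrt{\ln d}\bigr) \sum_j \sqrt{|I_j|}.
\]
\end{theorem}

The second replaces time by the loss of the comparator.

\begin{theorem}\label{thm:small}
There is an algorithm, given only $n$, such that for every $T$ and every segmentation $\cI$ of the first $T$ rounds into $S$ segments whose best experts have total loss $L^*$,
\[
    R(\cI) \le \left(1 + O\left(\frac{\ln\ln n}{\ln n}\right)\right) \sqrt{2 S L^* \ln n} + O(S \ln n).
\]
\end{theorem}

For $S = 1$ the leading term $\sqrt{2L^*\ln n}$ is that of MWU tuned with advance knowledge of $L^*$~\cite{FS97}. For comparison, the self-tuning algorithm AdaHedge has leading term $2\sqrt{L^* \ln n}$~\cite{dREGK14}.

\subsection{High-Level Proof Overview}

A learner could start a tuned MWU instance on every interval, but selecting among all of them costs a logarithm of the horizon. Dyadic intervals are cheap to select, but they approximate a segment poorly. We use an intermediate family of \emph{windows}: intervals $J$ whose endpoints lie on a grid of mesh about $|J|/M$, with $M \approx \ln^2 n$. Each window chooses between following its own MWU instance and cutting itself into two smaller windows. It has at most $M$ options, whatever its length.

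To fit a segmentation inside a window $J$, take the segment at the middle of $J$, round it inward to the grid, and assign the result to one instance. Then recurse on the two sides. Rounding leaves slivers of length $O(|J|/M)$, on which relearning costs only $O(\sqrt{|J|/\ln n})$. Each side is at most half as long as $J$. Strict concavity of the square root then lets us charge any cost proportional to $\sqrt{|J|}$ to the segments inside $J$, with no dependence on the depth of the recursion.

If each window ran an ordinary master algorithm over its options, the choice would cost about $\sqrt{|J|\ln M}$. This already gives the right leading constant, but not the right error term, because the master pays a second-order term that its instances have paid before. We instead nest the \emph{potentials} of the instances inside one another, using smaller learning rates for longer windows. The second-order term is then paid once, and a choice costs only $O(\ln M\sqrt{|J|/\ln n})$. To keep Hoeffding's constant $1/8$ for all learning rates at the same time, we measure losses from a common baseline, which is chosen in each round by the intermediate value theorem.

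Finally, there is no largest window when the horizon is unknown. At the top of the recursion we keep $\log_2 M$ overlapping windows, each beginning at a $1/M$ fraction of its end time.

\subsection{Related Work}

\emph{Tracking and adaptive regret.} Weight sharing and its variants are studied in~\cite{HW98, Vovk99, CBGLS12, GLL12}, and comparators that return to a small pool in~\cite{BW02, RH21, ABH26}. For the mix loss, where the change points must be paid for, the optimal interval regret is known exactly~\cite{AKCV16}. Adaptive and strongly adaptive algorithms bound the regret on each interval separately~\cite{HS09, DGS15, JOWW17}. Summing such bounds cannot give Theorem~\ref{thm:main}, since every algorithm can be made to suffer regret $\Omega(\sqrt{|I|\ln(nT)})$ on some interval $I$~\cite{DM19}. The closest earlier result is that of~\cite{PHMH24}, which has the optimal order on all segmentations.

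\emph{Sharp constants.} For a static comparator and a known horizon, the constant $1/\sqrt{2}$ is optimal~\cite{CBFHHSW97}. With two experts an unknown horizon raises the constant, and its exact value is known~\cite{HLPR20}. With many experts it does not. This was shown for independent Brownian experts in~\cite{HLP24} and for adversarial losses in~\cite{Cai26}.

\emph{Techniques.} Recursive mixing over a dyadic tree of intervals appears in partition tree weighting~\cite{VWBG13} and in~\cite{PHMH24}. Charging the internal nodes to the segments is also due to~\cite{PHMH24}. Intervals with endpoints on a grid proportional to their length are standard in multiscale detection~\cite{ADH05}. Our top level adapts the schedule of~\cite{Cai26}, in which an instance starts at a small fraction of its horizon and the earlier rounds are treated recursively. Linearized multiplicative updates come from~\cite{CBMS07, GSvE14}, and other ways to combine different learning rates are given in~\cite{BDHN19, CLW21}. Measuring time by the learner's own loss is in the spirit of self-confident tuning~\cite{ACG02}. The lower bound uses the effect behind the Darling--Erd\H{o}s theorem~\cite{DE56}: a normalized random walk has many nearly independent chances to cross a high level.

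\section{Preliminaries and Problem Formulation}\label{sec:prelims}

Let $n \ge 2$, write $[n] := \{1, \dots, n\}$ and $h := \ln n$, and let $\Delta_n$ be the set of probability vectors on $[n]$. Intervals of time are sets of integers: $[a,b) := \{a, \dots, b-1\}$ has length $b-a$. Algorithm~\ref{alg:protocol} states the protocol.

\begin{algorithm}[ht]
\caption{The Tracking Game}\label{alg:protocol}
\vspace{3pt}
\textbf{for} $t = 1, 2, \dots$ \textbf{do}
\begin{enumerate}
    \setlength{\itemsep}{1pt}
    \item Knowing $\ell_1, \dots, \ell_{t-1}$, the learner commits to $p_t \in \Delta_n$.
    \item The adversary announces $\ell_t \in [0,1]^n$, and the learner pays $\hat\ell_t := \langle p_t, \ell_t\rangle$.
\end{enumerate}
\textbf{end for}
\vspace{2pt}
\end{algorithm}

A \emph{segmentation} of $[T]$ is a partition $\cI = (I_1, \dots, I_S)$ into consecutive non-empty intervals. The regret on $\cI$ is
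\[
    R(\cI) := \sum_{t=1}^T \hat\ell_t - \sum_{j=1}^S \min_{i \in [n]} \sum_{t \in I_j} \ell_{t,i}.
\]
An \emph{MWU instance} with rate $\eta$, started in round $t_0$, plays $q_{t,i} \propto \exp\bigl(-\eta \sum_{s=t_0}^{t-1} \ell_{s,i}\bigr)$. Its normalizing constants telescope, so for all $t_1 \ge t_0$ and every expert $i$,
\begin{equation}\label{eq:mwu}
    \frac{1}{\eta} \sum_{t=t_0}^{t_1} \ln \sum_{i' \in [n]} q_{t,i'} e^{-\eta \ell_{t,i'}} \ge -\sum_{t=t_0}^{t_1} \ell_{t,i} - \frac{h}{\eta}.
\end{equation}
For $\eta > 0$ and $z \in [0,1]$ we have
\begin{equation}\label{eq:hoeffding}
    e^{-\eta z} \le 1 - (1 - e^{-\eta}) z \le e^{-\eta z + \eta^2/8}.
\end{equation}
The first inequality is convexity. The second is Hoeffding's lemma~\cite{Hoeffding63} for a Bernoulli variable with mean $z$. Finally, let $\smax_\eta(z_1, \dots, z_m) := \frac{1}{\eta}\ln\sum_{l} e^{\eta z_l}$. This function is increasing in each argument and is at least $\max_l z_l$.

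\section{Online Aggregation Over Overlapping Windows}\label{sec:aggregation}

All three upper bounds use one aggregation procedure, which we describe without reference to experts. Its parameters are $M = 2^\kappa$, for an integer $\kappa \ge 10$, and a real number $\theta > 0$.

The \emph{mesh} of an interval $J = [a,b)$ with $1 \le a < b$ is the smallest $\delta \in \{1, 2, 4, \dots\}$ such that $|J| \le M\delta$. By minimality,
\begin{equation}\label{eq:mesh}
    \delta = 1 \qquad\text{or}\qquad \delta < 2|J|/M.
\end{equation}
We call $J$ a \emph{window} if $a$ and $b$ are multiples of its mesh. A window consists of $N_J := |J|/\delta \le M$ consecutive \emph{cells} of length $\delta$. A \emph{cut} $(J', J'')$ divides $J$ at one of the $N_J - 1$ boundaries between cells. Any union of consecutive cells of $J$ has a mesh that divides $\delta$. Hence it is a window, and it can be cut at every cell boundary of $J$ in its interior. The \emph{rate} of $J$ is $\eta_J := \theta/\sqrt{|J|}$.

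Each round $t$ has a \emph{clock value} $\tau_t$, announced at its start, with $\tau_1 = 1$ and $\tau_{t+1} - \tau_t \in \{0,1\}$. Except in Section~\ref{sec:small}, we take $\tau_t = t$. A window $J$ is \emph{active} in round $t$ if $\tau_t \in J$. The aggregator picks a distribution $\omega_t$ over the active windows. Each active window then receives a gain $g_{t,J} > -1/\eta_J$, which may depend on $\omega_t$. At any moment, the \emph{score} of $J$ is
\[
    G_J := \frac{1}{\eta_J} \sum_t \ln(1 + \eta_J g_{t,J}),
\]
summed over the completed rounds in which $J$ was active. The \emph{potential} of $J$ is defined by recursion on the length:
\begin{equation}\label{eq:phi}
    \Phi_J := \frac{1}{\eta_J} \ln\left[\frac{1}{N_J}\left(e^{\eta_J G_J} + \sum_{\text{cuts } (J',J'')} e^{\eta_J(\Phi_{J'} + \Phi_{J''})}\right)\right].
\end{equation}
It depends only on the scores of windows contained in $J$, and it is zero until $J$ has been active.

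For the top level, define for $s \ge 1$
\[
    W_s := \bigl[\max\{1, 2^{s-\kappa}\},\, 2^s\bigr), \qquad \gamma_s := \theta\, 2^{-s/2}, \qquad
    D_s := D_{s-\kappa} + \Phi_{W_s} - \frac{\ln M}{\gamma_s},
\]
with $D_s := 0$ for $s \le 0$. Each $W_s$ is a window with $2^{s-1} \le |W_s| \le 2^s$, so $\gamma_s \le \eta_{W_s}$. \emph{Epoch} $k \ge 0$ consists of the rounds with $2^k \le \tau_t < 2^{k+1}$. Throughout it the windows $W_{k+1}, \dots, W_{k+\kappa}$ are active. We combine them by
\begin{equation}\label{eq:psi}
    \Psi_{k,k+1} := D_{k+1}, \qquad \Psi_{k,s} := \smax_{\gamma_s}(\Psi_{k,s-1}, D_s) \quad (k+2 \le s \le k+\kappa), \qquad \Psi_k := \Psi_{k,k+\kappa}.
\end{equation}

\begin{algorithm}[ht]
\caption{Nested Aggregation Over Windows}\label{alg:agg}
\vspace{3pt}
\noindent\textbf{Input:} $M = 2^\kappa \ge 2^{10}$ and $\theta > 0$. All scores start at zero.\\[3pt]
\textbf{for} $t = 1, 2, \dots$ \textbf{do}
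\begin{enumerate}
    \setlength{\itemsep}{1pt}
    \item \emph{Weights:} Receive $\tau_t$ and let $k := \lfloor \log_2 \tau_t \rfloor$. Output $\omega_{t,J} := \partial \Psi_k/\partial G_J$ for each active $J$.
    \item \emph{Scores:} For each active $J$, receive $g_{t,J}$ and add $\eta_J^{-1}\ln(1 + \eta_J g_{t,J})$ to $G_J$.
    \item \emph{Potentials:} Recompute~\eqref{eq:phi} for the active windows, from shortest to longest.
\end{enumerate}
\textbf{end for}
\vspace{2pt}
\end{algorithm}

The left endpoint of a window is a positive multiple of its mesh, so an active window has mesh at most $\tau_t$. For each mesh at most $M^2$ windows are active. Thus at most $M^2\log_2(2t)$ windows are active in round $t$. Their potentials and the derivatives $\omega_{t,J}$ are computed by one forward and one backward pass through~\eqref{eq:phi} and~\eqref{eq:psi}, in $O(M^3\ln(2t))$ operations.

In the next theorem, $x_t$ plays the role of the comparator's gain in round $t$.

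\begin{theorem}\label{thm:agg}
Each $\omega_t$ in Algorithm~\ref{alg:agg} is a probability distribution. Let $x_1, \dots, x_T$ be real numbers and $(I_1, \dots, I_S)$ a segmentation of $[\tau_T]$. Let $V$ be non-decreasing with $0 \le V(L) \le v\sqrt{L}$ for all integers $L \ge 0$. Suppose that after round $T$, every window $J$ contained in a single segment satisfies
\begin{equation}\label{eq:hyp}
    \sum_{t \le T:\ \tau_t \in J} x_t - G_J \le V(|J|).
\end{equation}
Then, with $\beta := \frac{\ln M}{\theta} + \frac{v}{\sqrt{M}}$,
\[
    \sum_{t=1}^T \bigl(x_t - \langle \omega_t, g_t\rangle\bigr) \le \sum_{j=1}^S V(|I_j|) + 30\beta \sum_{j=1}^S \sqrt{|I_j|}.
\]
\end{theorem}

The proof bounds $\Psi_k$ from above by the aggregator's total gain and from below by the comparator's. We begin with a single round.

\begin{lemma}\label{lem:step}
In every round $t$ of epoch $k$, the vector $\omega_t$ is a probability distribution and $\Psi_k$ increases by at most $\langle \omega_t, g_t\rangle$.
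\end{lemma}

\begin{proof}
For a differentiable function $Y$ of the scores, let $\nabla Y$ be its gradient with respect to the active scores at the start of the round, and let $\Delta Y$ be its change during the round. Call $Y$ \emph{$\eta$-stable} if $\nabla Y$ is a probability vector and
\[
    e^{\eta \Delta Y} \le 1 + \eta \langle \nabla Y, g_t\rangle.
\]
We use four facts.
\begin{enumerate}
    \setlength{\itemsep}{1pt}
    \item[(a)] The score of an active window $J$ is $\eta_J$-stable, with equality.
    \item[(b)] Adding a function of the inactive scores preserves $\eta$-stability.
    \item[(c)] If $Y$ is $\eta$-stable and $0 < \eta' \le \eta$, then $Y$ is $\eta'$-stable. Indeed, $(1 + \eta z)^{\eta'/\eta} \le 1 + \eta' z$ whenever $1 + \eta z > 0$.
    \item[(d)] If $Y_1, \dots, Y_m$ are $\eta$-stable, then so is $Y = \smax_\eta(Y_1, \dots, Y_m)$. Indeed, let $\pi$ be the distribution with $\pi_l \propto e^{\eta Y_l}$ at the start of the round. Then $\nabla Y = \sum_l \pi_l \nabla Y_l$ and $e^{\eta \Delta Y} = \sum_l \pi_l e^{\eta \Delta Y_l}$.
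\end{enumerate}
In any cut of an active window $J$, exactly one piece is active, and its rate is at least $\eta_J$. The potential of the other piece involves only inactive scores. By induction on $|J|$, facts (a)--(d) show that $\Phi_J$ is $\eta_J$-stable.

For $k+1 \le s \le k+\kappa$, the quantity $D_{s-\kappa}$ involves only windows inside $[1,2^k)$, which are inactive. Hence $D_s$ is $\gamma_s$-stable. Since $\gamma_s$ decreases in $s$, facts (c) and (d) show that $\Psi_{k,s}$ is $\gamma_s$-stable. Taking $s = k+\kappa$ and using $\ln(1+z) \le z$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:upper}
If round $T$ lies in epoch $k$, then after that round
\[
    D_{k+1} \le \sum_{t=1}^T \langle \omega_t, g_t\rangle + \frac{4 \cdot 2^{k/2}}{\theta\sqrt{M}}.
\]
\end{lemma}

\begin{proof}
If $y \le z$ and $y' \le z - (\ln M)/\gamma$, then
\begin{equation}\label{eq:entry}
    \smax_\gamma(y,y') \le z + \frac{\ln(1 + 1/M)}{\gamma} \le z + \frac{1}{M\gamma}.
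\end{equation}
Before round $1$ we have $D_s = -(\ln M)/\gamma_s$ for $1 \le s \le \kappa$. Repeated use of~\eqref{eq:entry} gives $\Psi_0 \le \sum_{s=1}^{\kappa} 1/(M\gamma_s)$ at that moment.

Now consider the moment between epochs $l-1$ and $l$. The window $W_{l+\kappa}$ has not yet been active, so
\[
    D_{l+\kappa} = D_l - \frac{\ln M}{\gamma_{l+\kappa}} \le \Psi_{l-1} - \frac{\ln M}{\gamma_{l+\kappa}}.
\]
Also $\Psi_{l,l+1} = D_{l+1} \le \Psi_{l-1,l+1}$, and monotonicity of~\eqref{eq:psi} gives $\Psi_{l,l+\kappa-1} \le \Psi_{l-1}$. By~\eqref{eq:entry}, $\Psi_l \le \Psi_{l-1} + 1/(M\gamma_{l+\kappa})$ at this moment. Combining these bounds with Lemma~\ref{lem:step}, after round $T$ we have
\[
    D_{k+1} \le \Psi_k \le \sum_{t=1}^T \langle \omega_t, g_t\rangle + \frac{1}{M\theta}\sum_{s=1}^{k+\kappa} 2^{s/2}.
\]
The last sum is at most $4 \cdot 2^{k/2}\sqrt{M}$.
\end{proof}

For the rest of this section, assume the hypotheses of Theorem~\ref{thm:agg} and evaluate all scores after round $T$. Let $r$ satisfy $2^{r-1} \le \tau_T < 2^r$. Append the possibly empty segment $I_{S+1} := [\tau_T + 1, 2^r)$. Put $V_j := V$ for $j \le S$ and $V_{S+1} := 0$. Set $b := (\ln M)/\theta$ and $A := 15\beta$. For an interval $J \subseteq [1,2^r)$, define
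\[
    X(J) := \sum_{t \le T:\ \tau_t \in J} x_t, \qquad
    F(J) := \sum_{j=1}^{S+1} \Bigl( V_j(|I_j \cap J|) + A\sqrt{|I_j \cap J|} \Bigr).
\]
Each summand of $F$ is non-decreasing in $|I_j \cap J|$ and is at most $(v+A)\sqrt{|I_j \cap J|}$. For a window $J$, let $\rho(J) := X(J) - \Phi_J$.

\begin{lemma}\label{lem:parse}
Every window $J \subseteq [1,2^r)$ satisfies $\rho(J) \le F(J) - A\sqrt{|J|/2}$.
\end{lemma}

\begin{proof}
Keeping one term in~\eqref{eq:phi} and using $(\ln N_J)/\eta_J \le b\sqrt{|J|}$ gives, for every window $J \subseteq [1,2^r)$,
\begin{align}
    \rho(J) &\le V_j(|J|) + b\sqrt{|J|} && \text{if } J \subseteq I_j, \label{eq:leaf}\\
    \rho(J) &\le \rho(J') + \rho(J'') + b\sqrt{|J|} && \text{for every cut } (J',J''). \label{eq:cut}
\end{align}
For $j \le S$, inequality~\eqref{eq:leaf} uses~\eqref{eq:hyp}. For $j = S+1$ it uses $X(J) = G_J = 0$.

We argue by induction on $|J|$. Let $\delta$ be the mesh of $J$, and let $C$ be its cell number $\lceil N_J/2 \rceil$. Define a window $K \supseteq C$ as follows.
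\begin{itemize}
    \setlength{\itemsep}{1pt}
    \item \emph{Case 1: $C$ lies inside a segment $I_j$.} Let $K$ be the union of all cells of $J$ that lie inside $I_j$.
    \item \emph{Case 2: $C$ lies inside no segment.} Let $K := C$. Here $\delta > 1$, so $|K| \le |J|/2$ by~\eqref{eq:mesh}.
\end{itemize}
Let $P_1$ and $P_2$ be the parts of $J$ to the left and right of $K$. Both have length at most $|J|/2$. Either may be empty, and we set $\rho(\emptyset) = F(\emptyset) = 0$. If $|J| = 1$, then we are in Case~1 with $K = J$, and the argument below does not use the induction hypothesis. At most two applications of~\eqref{eq:cut} give
\begin{equation}\label{eq:three}
    \rho(J) \le \rho(P_1) + \rho(K) + \rho(P_2) + 2b\sqrt{|J|}.
\end{equation}

If $P$ is $P_1$ or $P_2$, or $P = K$ in Case~2, then $|P| \le |J|/2$ and the induction hypothesis gives
\[
    \rho(P) \le F(P) - A\sqrt{|P|/2} \le F(P) - \frac{A|P|}{\sqrt{|J|}}.
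\]
In Case~1, inequality~\eqref{eq:leaf} gives
\[
    \rho(K) \le F(K) - A\sqrt{|K|} + b\sqrt{|K|} \le F(K) - \frac{A|K|}{\sqrt{|J|}} + b\sqrt{|J|}.
\]
The three lengths add up to $|J|$. In both cases, \eqref{eq:three} therefore implies
\begin{equation}\label{eq:pieces}
    \rho(J) \le F(P_1) + F(K) + F(P_2) - (A - 3b)\sqrt{|J|}.
\end{equation}

It remains to account for segments that meet more than one piece. In Case~1 only $I_j$ can do so, and its parts in $P_1$ and $P_2$ have length at most $\delta - 1$ by the definition of $K$. In Case~2 at most two segments do so. Each of them meets exactly two pieces, and its part in $K$ has length at most $\delta - 1$. So in either case, after discarding at most two parts of length at most $\delta - 1 \le 2|J|/M$, every segment has at most one part left. Hence
\[
    F(P_1) + F(K) + F(P_2) \le F(J) + 2(v+A)\sqrt{2|J|/M}.
\]
Substituting into~\eqref{eq:pieces} completes the induction, because $\sqrt{M} \ge 32$ gives
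\[
    A - 3b - \frac{2\sqrt{2}\,(v+A)}{\sqrt{M}} \ge A - 3\beta - \frac{\sqrt{2}}{16}A = \left(\frac45 - \frac{\sqrt{2}}{16}\right)A \ge \frac{A}{\sqrt{2}}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agg}]
The first assertion is part of Lemma~\ref{lem:step}. Write $U_s := [1,2^s)$ for $s \ge 1$, and $U_s := \emptyset$ for $s \le 0$. Then $U_s$ is the disjoint union of $U_{s-\kappa}$ and $W_s$. We show by induction that
\begin{equation}\label{eq:top}
    X(U_s) - D_s \le F(U_s) - 6\beta\, 2^{s/2} \qquad (1 \le s \le r).
\end{equation}
We have $X(U_{s-\kappa}) - D_{s-\kappa} \le F(U_{s-\kappa})$, either by induction or because both sides are zero. The definition of $D_s$, Lemma~\ref{lem:parse}, and $|W_s| \ge 2^{s-1}$ then give
\[
    X(U_s) - D_s \le F(U_{s-\kappa}) + \rho(W_s) + b\,2^{s/2} \le F(U_{s-\kappa}) + F(W_s) - \left(\frac{A}{2} - b\right)2^{s/2}.
\]
At most one segment meets both $U_{s-\kappa}$ and $W_s$, and $|U_{s-\kappa}| \le 2^s/M$. Therefore
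\[
    F(U_{s-\kappa}) + F(W_s) \le F(U_s) + \frac{v+A}{\sqrt{M}}\,2^{s/2}.
\]
Since $\frac{A}{2} - b - \frac{v+A}{\sqrt{M}} \ge \frac{A}{2} - \beta - \frac{A}{32} \ge 6\beta$, this proves~\eqref{eq:top}.

Round $T$ lies in epoch $r-1$, so Lemma~\ref{lem:upper} gives $D_r \le \sum_t \langle \omega_t, g_t\rangle + \beta\,2^{r/2}$. Together with~\eqref{eq:top} for $s = r$, we obtain
\[
    \sum_{t=1}^T \bigl(x_t - \langle \omega_t, g_t\rangle\bigr) \le F(U_r) = \sum_{j=1}^S V(|I_j|) + 15\beta\sum_{j=1}^{S+1}\sqrt{|I_j|}.
\]
Finally, $\sqrt{|I_{S+1}|} \le \sqrt{\tau_T} \le \sum_{j \le S}\sqrt{|I_j|}$.
\end{proof}

\section{Asymptotically Optimal Tracking Regret}\label{sec:tracking}

We now specify the algorithm of Theorem~\ref{thm:main}. Run Algorithm~\ref{alg:agg} with $\tau_t = t$, with $\theta := \sqrt{8h}$, and with $M$ the least power of two that is at least $\max\{2^{10}, h^2\}$. Each window $J$ runs an MWU instance with rate $\eta_J$ during the rounds of $J$. Let $q^J_t \in \Delta_n$ be its play. For $\eta > 0$ and $\mu \in [0,1]$, define
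\[
    c_\eta(\mu) := \frac{1 - e^{-\eta}}{\eta\,\bigl(1 - (1 - e^{-\eta})\mu\bigr)}.
\]
In round $t$, given $\omega_t$, choose a baseline $\mu_t \in [0,1]$ such that
\begin{equation}\label{eq:baseline}
    \sum_{J \ni t} \omega_{t,J}\, c_{\eta_J}(\mu_t) = 1.
\end{equation}
The play and the gains reported to the aggregator are
\begin{equation}\label{eq:play}
    p_t := \sum_{J \ni t} \omega_{t,J}\, c_{\eta_J}(\mu_t)\, q^J_t, \qquad
    g_{t,J} := c_{\eta_J}(\mu_t)\bigl(\mu_t - \langle q^J_t, \ell_t\rangle\bigr).
\end{equation}

Lemma~\ref{lem:baseline} shows that the baseline exists and that these gains are admissible. Lemma~\ref{lem:window} verifies hypothesis~\eqref{eq:hyp} with exactly the fixed-horizon regret of MWU. Theorem~\ref{thm:main} then follows from Theorem~\ref{thm:agg}.

\begin{lemma}\label{lem:baseline}
Equation~\eqref{eq:baseline} has a unique solution in $[0,1]$. Moreover, for all $\eta > 0$ and $\mu, z \in [0,1]$,
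\begin{equation}\label{eq:chord}
    1 + \eta\, c_\eta(\mu)(\mu - z) \ge \exp\bigl(\eta(\mu - z) - \eta^2/8\bigr) > 0.
\end{equation}
\end{lemma}

\begin{proof}
Each $c_\eta$ is positive, continuous, and strictly increasing, with
\[
    c_\eta(0) = \frac{1 - e^{-\eta}}{\eta} < 1 < \frac{e^\eta - 1}{\eta} = c_\eta(1).
\]
Since $\omega_t$ is a probability distribution, the first claim follows. The left side of~\eqref{eq:chord} equals
\[
    \frac{1 - (1 - e^{-\eta})z}{1 - (1 - e^{-\eta})\mu}.
\]
Apply the lower bound in~\eqref{eq:hoeffding} to the numerator and the upper bound to the denominator.
\end{proof}

\begin{lemma}\label{lem:window}
After round $T$, every window $J \subseteq [T]$ and every expert $i$ satisfy
\[
    \sum_{t \in J} (\mu_t - \ell_{t,i}) - G_J \le \sqrt{\frac{h|J|}{2}}.
\]
\end{lemma}

\begin{proof}
Write $\eta = \eta_J = \sqrt{8h/|J|}$. Apply~\eqref{eq:chord} with $z = \ell_{t,i'}$ and average over $i' \sim q^J_t$. This gives
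\[
    1 + \eta g_{t,J} \ge e^{\eta\mu_t - \eta^2/8} \sum_{i'} q^J_{t,i'} e^{-\eta \ell_{t,i'}}.
\]
Take logarithms, sum over $t \in J$, and use~\eqref{eq:mwu}:
\[
    G_J \ge \sum_{t \in J}(\mu_t - \ell_{t,i}) - \frac{h}{\eta} - \frac{\eta|J|}{8} = \sum_{t \in J}(\mu_t - \ell_{t,i}) - \sqrt{\frac{h|J|}{2}}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:baseline} and~\eqref{eq:play}, we have $p_t \in \Delta_n$ and $\langle \omega_t, g_t\rangle = \mu_t - \hat\ell_t$. Fix $T$ and $\cI$. Choose a best expert for each segment, let $i_t$ be the one chosen for the segment containing $t$, and set $x_t := \mu_t - \ell_{t,i_t}$. Then $\sum_t (x_t - \langle \omega_t, g_t\rangle) = R(\cI)$.

By Lemma~\ref{lem:window}, hypothesis~\eqref{eq:hyp} holds with $V(L) = v\sqrt{L}$ and $v = \sqrt{h/2}$. Since $\sqrt{M} \ge h$,
\[
    \beta = \frac{\ln M}{\sqrt{8h}} + \sqrt{\frac{h}{2M}} \le \sqrt{\frac{h}{2}} \cdot \frac{\ln M + 2}{2h}.
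\]
Theorem~\ref{thm:agg} now yields, for every $n \ge 2$,
\[
    R(\cI) \le \left(1 + \frac{15(\ln M + 2)}{\ln n}\right) \sum_{j=1}^S \sqrt{\frac{|I_j|\ln n}{2}}.
\]
This is the claimed bound, because $\ln M = 2\ln\ln n + O(1)$. Round $t$ updates $O(M^2\ln(2t))$ instances at cost $O(n)$ each, performs one step of Algorithm~\ref{alg:agg}, and solves~\eqref{eq:baseline}. As $M = O(\ln^2 n)$, the bound on the running time follows.
\end{proof}

\section{General Learners and Small Losses}

\subsection{General Fixed-Horizon Learners}\label{sec:general}

Theorem~\ref{thm:general} concerns the following setting. In each round the learner may see side information, and then picks $y_t$ from a convex set $\mathcal{Y}$. A convex loss $f_t : \mathcal{Y} \to [0,1]$ is revealed, and each comparator $u$ in a given class suffers a loss $\ell_t(u)$. The adversary has the same options in every round. The hypothesis is that for each $L$, a deterministic learner $\mathcal{A}_L$ guarantees $\sum_{t \le L} (f_t(y_t) - \ell_t(u)) \le V(L)$ for all $u$. The regret $R(\cI)$ is the supremum over all choices of one comparator per segment.

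\begin{proof}[Proof of Theorem~\ref{thm:general}]
Run Algorithm~\ref{alg:agg} with $\tau_t = t$, with $M$ the least power of two that is at least $\max\{2^{10}, d\}$, and with $\theta := \sqrt{\ln M}$. Each window $J$ runs a fresh copy of $\mathcal{A}_{|J|}$, whose play is $y^J_t$. Choose $\mu_t$ by~\eqref{eq:baseline} and set
\[
    y_t := \sum_{J \ni t} \omega_{t,J}\, c_{\eta_J}(\mu_t)\, y^J_t, \qquad g_{t,J} := c_{\eta_J}(\mu_t)\bigl(\mu_t - f_t(y^J_t)\bigr).
\]
By convexity, $\langle \omega_t, g_t\rangle \le \mu_t - f_t(y_t)$. Given comparators $u_1, \dots, u_S$, put $x_t := \mu_t - \ell_t(u_j)$ for $t \in I_j$. The regret against them is at most $\sum_t (x_t - \langle \omega_t, g_t\rangle)$. For a window $J \subseteq I_j$, inequality~\eqref{eq:chord} gives
\[
    \sum_{t \in J} x_t - G_J \le \sum_{t \in J}\bigl(f_t(y^J_t) - \ell_t(u_j)\bigr) + \frac{\eta_J|J|}{8} \le V(|J|) + \frac{\theta}{8}\sqrt{|J|}.
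\]
Apply Theorem~\ref{thm:agg} to the function $V(L) + \frac{\theta}{8}\sqrt{L}$, with $v = \sqrt{d} + \theta/8$. Both $\theta$ and $\beta$ are $O(\sqrt{\ln d})$, which proves the theorem.
\end{proof}

For example, consider online classification with a class of Littlestone dimension $d \ge 2$, where $y_t \in [0,1]$ is the probability of predicting label $1$. Let $V(L)$ be the exact minimax regret of the class. It is non-decreasing, since the adversary can append a round with a uniformly random label. It is $O(\sqrt{dL})$~\cite{ABDMNY21}, and it is $\Omega(\sqrt{dL})$ for $L \ge d$~\cite{BPS09}. So on every segmentation whose segments have length at least $d$, Theorem~\ref{thm:general} matches $\sum_j V(|I_j|)$ up to a factor $1 + O(\sqrt{\ln d/d})$. This holds class by class, with no need for a formula for $V$.

\subsection{Small Losses}\label{sec:small}

To prove Theorem~\ref{thm:small}, we let the clock advance with the learner's cumulative loss $\hat L_t := \sum_{s \le t}\hat\ell_s$. Run Algorithm~\ref{alg:agg} with $M$ as in Section~\ref{sec:tracking} and with
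\[
    \theta := \frac12, \qquad \tau_t := 1 + \left\lfloor \frac{\hat L_{t-1}}{8h} \right\rfloor.
\]
This is a valid clock because $8h > 1$. Each window $J$ runs an MWU instance $q^J_t$ with rate $\eta_J \le 1/2$ while it is active. Let $a_J := (1 - e^{-\eta_J})/\eta_J \in (0,1)$ if $|J| \ge 2$, and let $a_J := 0$ if $|J| = 1$. With sums over the active windows, set
\[
    p_t := \frac{\sum_J \omega_{t,J}\, a_J\, q^J_t}{\sum_J \omega_{t,J}\, a_J}, \qquad
    g_{t,J} := -a_J \langle q^J_t, \ell_t\rangle - (1 - a_J)\hat\ell_t.
\]
The denominator is positive, since in epoch $k$ the window $W_{k+\kappa}$ has positive weight. The gains lie in $[-1,0]$, so they are admissible, and $\langle \omega_t, g_t\rangle = -\hat\ell_t$.

\begin{lemma}\label{lem:small}
After any round $T$, if $|J| = 1$ then $G_J \ge -19h$. If $|J| \ge 2$, then for every expert $i$,
\[
    G_J \ge -\sum_{t \le T:\ \tau_t \in J} \ell_{t,i} - 4h\sqrt{|J|} - 3h.
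\]
\end{lemma}

\begin{proof}
The learner's total loss while $J$ is active is at most $8h|J| + 1$. If $|J| = 1$, then
\[
    G_J = 2\sum_t \ln\bigl(1 - \hat\ell_t/2\bigr) \ge -2(8h+1) \ge -19h,
\]
where we used $h \ge \ln 2$. Now let $|J| \ge 2$ and $\eta = \eta_J = 1/(2\sqrt{|J|})$. Write $1 + \eta g_{t,J} = y - z$, where
\[
    y := 1 - (1 - e^{-\eta})\langle q^J_t, \ell_t\rangle \ge \sum_{i'} q^J_{t,i'} e^{-\eta\ell_{t,i'}}, \qquad
    0 \le z := (\eta - 1 + e^{-\eta})\hat\ell_t \le \frac{\eta^2}{2}\hat\ell_t.
\]
Since $y - z \ge 1 - \eta$ and $1/(1-\eta) \le 1 + 2\eta$, we have
\[
    \ln(y - z) \ge \ln y - \frac{z}{y-z} \ge \ln y - \left(\frac{\eta^2}{2} + \eta^3\right)\hat\ell_t.
\]
Summing over the active rounds and using~\eqref{eq:mwu},
\[
    -\sum_t \ell_{t,i} - G_J \le \frac{h}{\eta} + \left(\frac{\eta}{2} + \eta^2\right)(8h|J| + 1) \le 4h\sqrt{|J|} + 2h + \frac12.
\]
The claim follows from $h \ge 1/2$.
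\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Choose $i_t$ as in the proof of Theorem~\ref{thm:main} and set $x_t := -\ell_{t,i_t}$. Then $\sum_t (x_t - \langle \omega_t, g_t\rangle) = \hat L_T - L^* = R(\cI)$.

Mark the clock values of the first rounds of $I_2, \dots, I_S$. Partition $[\tau_T]$ into the marked singletons and the maximal unmarked runs. There are at most $S$ parts of each kind, and $i_t$ is constant over the rounds of each run. By Lemma~\ref{lem:small} and $x_t \le 0$, hypothesis~\eqref{eq:hyp} holds for this segmentation with $V(L) = 4h\sqrt{L} + 15h$ for $L \ge 1$. We may take $v = 19h$, so $\beta \le 2\ln M + 19$.

By the Cauchy--Schwarz inequality, the square roots of the lengths of the parts sum to at most $\sqrt{S\tau_T} + S \le \sqrt{S\hat L_T/(8h)} + 2S$. Put $\alpha := 1 + 30\beta/(4h) = 1 + O(\ln\ln n/\ln n)$. Theorem~\ref{thm:agg} gives
\[
    \hat L_T - L^* \le 4h\alpha\left(\sqrt{\frac{S\hat L_T}{8h}} + 2S\right) + 30hS = B_1\sqrt{\hat L_T} + B_2,
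\]
where $B_1 := \alpha\sqrt{2hS}$ and $B_2 := (8\alpha + 30)hS$. Solving the quadratic inequality gives $\sqrt{\hat L_T} \le B_1 + \sqrt{L^*} + \sqrt{B_2}$. Hence
\[
    R(\cI) \le B_1\sqrt{L^*} + B_1^2 + B_1\sqrt{B_2} + B_2 = \alpha\sqrt{2SL^*\ln n} + O(S\ln n). \qedhere
\]
\end{proof}

\section{The Error Term Is Necessary}\label{sec:lower}

Let all losses be independent fair bits, and put $Y_i(s) := \sum_{t \le s}(1 - 2\ell_{t,i})$. These are $n$ independent simple random walks. The comparator will end a segment at a moment when some walk is unusually high. Fix $c \in (0,1/2)$ and let $w := \sqrt{2(h + c\ln h)}$.

\begin{lemma}\label{lem:stop}
For all sufficiently large $n$ there is a bounded stopping time $\sigma \ge 1$ such that $\xi := \max_i Y_i(\sigma) - w\sqrt{\sigma}$ has positive expectation.
\end{lemma}

\begin{proof}
Set
\[
    \varepsilon := \frac{1/2 - c}{3}, \qquad N := \lceil h^{1-\varepsilon}\rceil, \qquad u := \sqrt{2\bigl(h + (c+\varepsilon)\ln h\bigr)}.
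\]
For large $n$ we have $3 \le u \le 2\sqrt{h}$ and $u - w \ge \varepsilon(\ln h)/u \ge 1/u$. Let $Q$ be the upper tail of the standard normal distribution. We use two standard facts: $Q(z)e^{z^2/2}$ is decreasing, and $Q(z) \ge e^{-z^2/2}/(3z)$ for $z \ge 3$. The second gives
\begin{equation}\label{eq:count}
    nN\,Q(u) \ge \frac{h^{1-\varepsilon}\, h^{-c-\varepsilon}}{6\sqrt{h}} = \frac{h^{\varepsilon}}{6}.
\end{equation}

For an integer $L$, define checkpoints $s_k := (N+k)L$ for $k \in [N]$. As $L \to \infty$, the vector $(Y_i(s_k)/\sqrt{s_k})_{k \in [N]}$ converges in distribution to a Gaussian vector $Z$ with standard normal coordinates. For $k < l$, the correlation of $Z_k$ and $Z_l$ is $\varrho = \sqrt{s_k/s_l} \le 1 - 1/(4N)$. Thus $2/(1+\varrho) \ge 1 + 1/(8N)$, and
\[
    \Pr[Z_k > u,\ Z_l > u] \le \Pr[Z_k + Z_l > 2u] = Q\left(u\sqrt{\frac{2}{1+\varrho}}\right) \le Q(u)\, e^{-u^2/(16N)}.
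\]
For large $n$ the last factor is at most $1/N$. Bonferroni's inequality then gives $\Pr[\max_k Z_k > u] \ge NQ(u)/2$. Fix $L$ so large that each walk satisfies $Y_i(s_k) > u\sqrt{s_k}$ for some $k$ with probability at least $NQ(u)/3$.

Let $\sigma$ be the first checkpoint at which some walk satisfies this inequality, and let $\sigma := s_N = 2NL$ if there is none. By independence and~\eqref{eq:count}, the latter event has probability at most $\zeta := \exp(-h^\varepsilon/18)$. On that event $\xi \ge -|Y_1(2NL)| - w\sqrt{2NL}$. Off that event $\xi \ge (u-w)\sqrt{NL}$. By the Cauchy--Schwarz inequality,
\[
    \E\,\xi \ge \sqrt{NL}\left(\frac{1-\zeta}{u} - \sqrt{2\zeta} - \sqrt{2}\,w\zeta\right).
\]
This is positive for large $n$, since $\zeta$ decays faster than any power of $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw an infinite sequence of losses as above. Apply the stopping rule of Lemma~\ref{lem:stop} repeatedly, restarting the walks after each stop. This divides time into blocks and produces independent copies $(\sigma_j, \xi_j)$ of $(\sigma,\xi)$. Let $B$ be an upper bound on $\sigma$, and let $S$ be the first index with $\sigma_1 + \dots + \sigma_S \ge T$. Then $T/B \le S \le T$, and Wald's identity gives
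\[
    \E\sum_{j \le S}\xi_j = \E S \cdot \E\,\xi \ge \frac{T}{B}\,\E\,\xi.
\]
Let $\cI$ consist of the first $S$ blocks, with the last one truncated at $T$. On every complete block,
\[
    \frac{|I_j|}{2} - \min_i \sum_{t \in I_j}\ell_{t,i} - \frac{w}{2}\sqrt{|I_j|} = \frac{\xi_j}{2}.
\]
On the last block the two sides differ by at most $B + w\sqrt{B}$. Every algorithm has expected total loss $T/2$, so
\[
    \E\left[R(\cI) - \frac{w}{2}\sum_{j}\sqrt{|I_j|}\right] \ge \frac{T}{2B}\,\E\,\xi - B - w\sqrt{B}.
\]
The right side is positive once $T$ exceeds a threshold depending only on $n$ and $c$. Some realization of the losses therefore makes the bracket positive. Since $\frac{w}{2}\sqrt{|I_j|} = \sqrt{|I_j|(\ln n + c\ln\ln n)/2}$, the theorem follows.
\end{proof}

\end{document}
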